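\documentclass[11pt]{article}
\usepackage[top=1in,bottom=1in,left=0.85in,right=0.85in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gI}{\mathcal{I}}
\newcommand{\gJ}{\mathcal{J}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Par}{\texttt{Par-S$^2$ZPO}}
\newcommand{\Mir}{\texttt{Mir-S$^2$ZPO}}
\newcommand{\Vote}{\textsc{Vote}}

\title{Federated RLHF with the Optimal Error Floor\\ via Mirrored Zeroth-Order Policy Optimization}
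\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper studies how close to stationarity $K$ federated agents can bring a policy with $d$ parameters when their preference feedback is reliable only for value gaps above $\delta$. For an $L$-smooth value function, the guarantee of Wang, Zhang and Ying levels off at $\sqrt{KL\delta}\,d^{1/2}$ in the block-sum norm of the gradient. We give an algorithm, \Mir, that lowers this floor to $\sqrt{KL\delta}\,d^{1/4}$ under the same assumptions, with the same number of preference queries and one bit per agent per iteration. We then determine the optimal floor. With the parameters split into $B$ blocks and any query budget $Q$ above a polynomial threshold, it is $\sqrt{KL\delta}\,(dB/\min\{\log Q,d/B\})^{1/4}$ up to absolute constants, whenever this is below the trivial bound. For $B=1$ the lower bound holds against all algorithms. Giving each agent its own block therefore costs a factor $K^{1/4}$ in high dimension, and a linear speedup is possible without paying it.
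\end{abstract}

\section{Introduction}

Reinforcement learning from human feedback (RLHF) trains a policy from comparisons instead of numerical rewards~\cite{Chr,Ouy}. In its federated form, the comparisons are collected by $K$ devices with little memory and bandwidth. Wang, Zhang and Ying~\cite{WZY} showed that each device needs to send only one bit per iteration, even if the link between returns and preferences is unknown. After $T$ iterations with perturbation distance $\mu$, their algorithm \Par\ has an expected gradient, in the block-sum norm, of size
\begin{equation}\label{eq:old}
\tilde O\left(\sqrt{\frac{LHd}{T}}+L\mu d+\frac{K\delta}{\mu}\right).
\end{equation}
Here $H$ is the horizon, $d$ the number of parameters, $L$ the smoothness constant, and $\delta$ the value gap below which the votes cannot be trusted. The gap $\delta$ combines the distinguishability and majority-vote terms of~\cite[Theorem~1]{WZY}.

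No choice of $T$ and $\mu$ brings \eqref{eq:old} below $\sqrt{KL\delta d}$. We call this limit the \emph{error floor}. It matters because people can judge only small batches of trajectories, which keeps $\delta$ away from zero, while $d$ is large.

In this paper we find the smallest possible floor. It is attained by \emph{Mirrored, Sign-based Stochastic Zeroth-order Policy Optimization} (\Mir), which rests on three ideas.
\begin{itemize}[leftmargin=*]
\item \textbf{Mirrored comparisons:} An agent compares $\theta+\mu v$ with $\theta-\mu v$, rather than with $\theta$. On a block of $m$ coordinates, each Taylor remainder can be of order $L\mu^2m$. Their difference is only $O(L\mu^2\sqrt m)$ on average, with no assumption on third derivatives.
\item \textbf{Shared blocks:} The number of blocks $B$ may be smaller than $K$. Agents who share a block perturb it independently, and their choices are averaged.
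\item \textbf{Tournaments:} An agent with a larger query budget picks the winner among $2^b$ perturbations and reports it with $b$ bits.
\end{itemize}

\subsection{Main Contributions}

\paragraph{Improved Rate of Convergence.} With one bit per agent, Theorem~\ref{thm:upper} replaces \eqref{eq:old} by
\[
O\left(\sqrt{\frac{LHd}{T}}+L\mu\sqrt{Kd}+\frac{\sqrt{KB}\,\delta}{\mu}\right).
\]
Since $B\le K\le d$, no term is larger than before. The floor falls by a factor $(d/B)^{1/4}$.

\paragraph{Matching Lower Bound.} Theorem~\ref{thm:lower} shows that the floor of \Mir\ with tournaments is optimal up to an absolute constant, including its dependence on the query budget. The hard instances are MDPs and link functions within the model of~\cite{WZY}. Table~\ref{tab} summarizes the bounds.

\paragraph{Batch Size and Tuning.} For links whose slope is of order $1/H$, we determine the batch size that comparison algorithms need. It grows like $\sqrt d$ up to a logarithm, whereas the analysis in~\cite{WZY} asks for $d^2$. A variant of our algorithm attains the optimal Euclidean floor for every $B$ and needs only a crude range for $\delta/L$ (Theorem~\ref{thm:greedy}).

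\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
 & Blocks & Bits per agent & Floor divided by $\sqrt{KL\delta}$\\
\midrule
\Par~\cite{WZY} & $K$ & $1$ & $\tilde O(d^{1/2})$\\
\Mir & $K$ & $1$ & $O((dK)^{1/4})$\\
\Mir & $1$ & $1$ & $O(d^{1/4})$\\
\Mir & $B$ & $\Theta(\ell)$ & $O((dB/\ell)^{1/4})$\\
Lower bound & $B$ & any & $\Omega((dB/\ell)^{1/4})$\\
\bottomrule
\end{tabular}
\caption{Floors in the block-sum norm, with $\ell=\min\{d/B,\ln(16Q)\}$ for budget $Q$. All floors are capped at the trivial level $O(\sqrt{KLH})$.}\label{tab}
\end{table}

\subsection{Related Work}

\textbf{RLHF with an unknown link:} The closest work is~\cite{WZY}, from which we take the model, the block-sum norm and the drift argument. It builds on Sign-SZPO~\cite{ZY}, which introduced distinguishability and has a floor of order $\sqrt{d\delta}$ for one agent. We know of no earlier improvement of this dimension dependence and of no lower bound for it.

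\textbf{Optimization from noisy comparisons:} Chen, Scheinberg and Xiong~\cite{CSX} reach $\epsilon$-stationarity with $O(d^2\epsilon^{-6})$ comparisons when the link is smooth and both points are evaluated on the same smooth sample function. El Bakkali et al.~\cite{ElB} treat oracles that favor the better point at every positive gap. These models have no floor. In ours the rollouts are independent and only the mean return is smooth, so the panel can favor the worse of two close policies. This resembles the imprecise comparisons of Ajtai et al.~\cite{AFHN}, whose round-robin selection rule we use.

\textbf{Function values with bounded error:} Coordinate finite differences have gradient error of order $\sqrt{dL\delta}$ when values are corrupted by $\delta$~\cite{BCCS}. Spherical smoothing at radius $h$ has bias $O(Lh+\sqrt d\,\delta/h)$, so the exponent $1/4$ is natural when values are observed. That estimator cannot be formed from votes. For convex problems, the tolerable error is studied in~\cite{SV,RL,PV}. Loginov et al.~\cite{Log} recently determined it for highly smooth, strongly convex functions, up to the square root of the logarithm of the budget. From~\cite{SV,RL} we borrow the idea of using concentration to hide the objective from all queries. Our hard function differs because a value function is bounded, so all of its stationary points must be hidden, including those far from the optimum.

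\textbf{Mirrored sampling:} Two-sided binary perturbations go back to Spall~\cite{Spa}. Mirrored sampling, best-of-$n$ selection, and steps shorter than the perturbation are familiar in evolution strategies~\cite{Bro,Bey}. Shamir~\cite{Sha} combined a symmetric difference with concentration to control the variance of a value-based estimator, and we adapt that idea to the Taylor remainder. Pan, Xia and Chan~\cite{PXC} use mirrored comparisons to cancel a remainder that is exactly even.

\section{Preliminaries}

\subsection{Preference-based Reinforcement Learning}

\textbf{Episodic RL.} We use the setting of~\cite{WZY}. An MDP has arbitrary state and action spaces and horizon $H\ge2$. A trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$ has an unobserved return $r(\tau)\in[0,H]$, and a policy has value $V(\pi)=\E_\pi[r(\tau)]$. Given a family $\{\pi_\theta:\theta\in\R^d\}$, we write $V(\theta)=V(\pi_\theta)$.

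\textbf{Preference Feedback.} A \emph{query} shows a panel of $P$ panelists two batches $\gD_1,\gD_0$ of $D$ trajectories each. The panel prefers $\gD_1$ with probability
\[
\tfrac12+\varsigma_P\big(\bar r(\gD_1)-\bar r(\gD_0)\big),
\]
where $\bar r$ is the average return. The function $\varsigma_P:[-H,H]\to[-\frac12,\frac12]$, which we call the link, is unknown, odd and nondecreasing. The routine $\Vote(\theta,\theta')$ is Algorithm~2 of~\cite{WZY}. It makes $N$ queries on fresh batches from $\pi_\theta$ and $\pi_{\theta'}$ and returns the parameter preferred more often. We break ties with a fair coin.

\subsection{Notations}

For $\gJ\subseteq\{1,\dots,d\}$, let $\R^\gJ$ be the space of vectors supported on $\gJ$, and let $x_\gJ$ be the projection of $x$ onto it. We put $\varsigma_P^{-1}(y)=\inf\{x\ge0:\varsigma_P(x)\ge y\}$. A link \emph{has slopes in} an interval if all its difference quotients lie in that interval. The symbols $O,\Omega,\Theta$ hide only absolute constants.

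\subsection{Partitioned Federated Reinforcement Learning}

There are $K$ agents, each with its own copy of the environment and its own panel. Let $\gP_K=\{\gI_1,\dots,\gI_K\}$ split the coordinates into sets of equal size. For a divisor $B$ of $K$, merge these sets into a coarser partition $\gP_B=\{\gJ_1,\dots,\gJ_B\}$ with blocks of size $m=d/B$. Agent $k$ works on the block containing $\gI_k$, so each block has $K/B$ agents. The scheme of~\cite{WZY} is the case $B=K$. The agents have access to shared randomness.

\section{Algorithm}

Fix an integer $b$ with $1\le b\le m$. A \emph{codebook} on a block $\gJ$ is a random set $\gC\subset\R^\gJ$ of $2^b$ vectors, defined as follows.
\begin{itemize}[leftmargin=*]
\item If $b=1$, then $\gC=\{v,-v\}$, where $v$ has independent uniform $\pm1$ entries on $\gJ$.
\item If $b\ge2$, then $\gC=\{\pm v^i:1\le i\le2^{b-1}\}$, where the $v^i$ are independent and uniform on the sphere of radius $\sqrt m$ in $\R^\gJ$.
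\end{itemize}

\begin{algorithm}[h]
\caption{\Mir}\label{alg:main}
\KwIn{initial parameter $\theta_1$, learning rate $\alpha$, perturbation distance $\mu$}
\For{$t=1$ \KwTo $T$}{
 \For{agent $k=1$ \KwTo $K$}{
  draw an independent codebook $\gC_{t,k}$ on the agent's block from the shared randomness\;
  select $\theta_t+\mu\hat v_{t,k}$ from $\theta_t+\mu\gC_{t,k}$, by one \Vote\ if $b=1$, and by Algorithm~\ref{alg:tour} with $p=e^{-2}$ if $b\ge2$\;
  broadcast the $b$-bit index of the \emph{winner} $\hat v_{t,k}$\;
 }
 everyone sets $\hat g_t=\frac BK\sum_{k=1}^K\hat v_{t,k}$ and $\theta_{t+1}=\theta_t+\alpha\hat g_t$\;
}
\KwOut{$\theta_R$, with $R$ uniform on $\{1,\dots,T\}$}
\end{algorithm}

\begin{algorithm}[h]
\caption{Round-robin tournament}\label{alg:tour}
\KwIn{$n$ candidate parameters, failure probability $p$}
let $J$ be the smallest odd integer with $J\ge4\ln(n^2/p)$\;
decide each pair of candidates by the majority of $J$ calls to \Vote\;
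\KwOut{a candidate with the most wins}
\end{algorithm}

\textbf{Cost.} For $b=1$, an agent makes $N$ queries per iteration, as in \Par. If also $B=K$, the two algorithms have the same memory and communication, and the shared randomness can be replaced by the $d$-bit broadcast of~\cite{WZY}. A smaller $B$ means that each agent perturbs $d/B$ coordinates instead of $d/K$. For general $b$, the number of queries per agent per iteration is at most
\begin{equation}\label{eq:cost}
\tfrac12\,4^b(8b\ln2+10)N\le4\cdot8^bN .
\end{equation}

\textbf{The role of mirroring.} Suppose that near $\theta$ we have $V(\theta+z)=V(\theta)+\ip gz-\frac L2\|z\|_2^2$ for $z\in\R^\gJ$. For binary $v$, the one-sided difference is $\mu\ip gv-L\mu^2m/2$. By Hoeffding's inequality it is positive with probability at most $\exp(-L^2\mu^2m^2/(8\|g\|_2^2))$. When $\|g\|_2\ll L\mu m$, even a perfect panel thus rejects almost every perturbation. This is the origin of the term $L\mu d$ in \eqref{eq:old}. In a mirrored comparison, both candidates pay the same curvature penalty.

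\section{Main Results}

\subsection{Definitions and Assumptions}

\begin{definition}[Block-sum norm~\cite{WZY}]
For a partition $\gP$ of the coordinates, $\|x\|_\gP=\sum_{\gI\in\gP}\|x_\gI\|_2$.
\end{definition}
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:norms}
\sqrt{K/d}\,\|x\|_1\le\|x\|_{\gP_K}\le\sqrt{K/B}\,\|x\|_{\gP_B}\le\sqrt K\,\|x\|_2 .
\end{equation}

\begin{assumption}\label{as}
The gradient of $\theta\mapsto V(\theta)$ is $L$-Lipschitz in the Euclidean norm.
\end{assumption}
We will use the standard consequence
\begin{equation}\label{eq:taylor}
|V(y)-V(x)-\ip{\nabla V(x)}{y-x}|\le\tfrac L2\|y-x\|_2^2 .
\end{equation}

\begin{definition}[Distinguishability~\cite{ZY,WZY}]
The distinguishability $\epsilon_D^*$ is the infimum of all $\epsilon\ge0$ with the following property. Whenever two policies have $\Delta=V(\pi_1)-V(\pi_0)>\epsilon$, independent batches $\gD_1\sim\pi_1$ and $\gD_0\sim\pi_0$ satisfy
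$\E[\varsigma_P(\bar r(\gD_1)-\bar r(\gD_0))]\ge\frac12\varsigma_P(\Delta/2)$.
\end{definition}

Our upper bounds depend on the feedback through a single number.

\begin{definition}[Resolution]
A number $\delta>0$ is a \emph{resolution} if, whenever $|V(\theta)-V(\theta')|>\delta$, the routine $\Vote(\theta,\theta')$ returns the better parameter with probability at least $1-e^{-2}$.
\end{definition}

\begin{proposition}\label{prop:res}
A number $\delta>0$ is a resolution if
\begin{equation}\label{eq:delta}
\delta\ge\max\big\{\epsilon_D^*,\ 2\varsigma_P^{-1}(2/\sqrt N)\big\}.
\end{equation}
If the link has slopes in $[\lambda,\kappa\lambda]$ with $\lambda>0$, then every $\delta\ge\max\{4\kappa H/D,\ 2/(\lambda\sqrt N)\}$ is also a resolution.
\end{proposition}
The proof is in Appendix~\ref{app:res}. The two quantities in \eqref{eq:delta} are those of~\cite[Theorem~1]{WZY}, so we add no assumption to that theorem. For the lower bound, we formalize what it means to work on one block at a time.

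\begin{definition}[Local comparison algorithm]
An \emph{$m$-local comparison algorithm} adaptively chooses pairs $(\theta,\theta')$ that differ in at most $m$ coordinates. For each pair it observes only the answer to a query on fresh batches from $\pi_\theta$ and $\pi_{\theta'}$. It may be randomized, and may output any $\hat\theta\in\R^d$.
\end{definition}
\Par\ is $(d/K)$-local, even if its partition is redrawn in every iteration. \Mir\ is $(d/B)$-local.

\subsection{Rate of Convergence}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as} hold and let $\delta$ be a resolution. Run \Mir\ with any $\mu>0$ and with $\alpha=\sqrt{2H/(LG^2T)}$, where $G^2=B(4b+d/K)$. Then
\[
\E\|\nabla V(\theta_R)\|_{\gP_K}\le\sqrt{\frac KB}\,\E\|\nabla V(\theta_R)\|_{\gP_B}
=O\left(\sqrt{\frac{LH(K+d/b)}{T}}+L\mu\sqrt{Kd}+\frac\delta\mu\sqrt{\frac{KB}{b}}\right).
\]
\end{theorem}

The three terms account for optimization, curvature and unreliable votes. Mirroring reduces the second, while shared blocks and tournaments reduce the third. Balancing these two gives the floor.

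\begin{corollary}\label{cor:tuned}
With $\mu^2=\delta/(L\sqrt{mb})$, the bound in Theorem~\ref{thm:upper} is
\[
O\left(\sqrt{\frac{LH(K+d/b)}{T}}+\sqrt{KL\delta}\,\Big(\frac{dB}{b}\Big)^{1/4}\right).
\]
In particular, $B=b=1$ gives $\E\|\nabla V(\theta_R)\|_2=O\big(\sqrt{LHd/(KT)}+d^{1/4}\sqrt{L\delta}\big)$.
\end{corollary}

The last bound is a linear speedup in the Euclidean norm. The corresponding statement in~\cite{WZY} requires the gradient to be spread evenly over the blocks, and ours does not.

We now show that the floor cannot be lowered. For integers $1\le m\le d$ and $Q\ge1$, define
\[
\ell=\min\{m,\ln(16Q)\},\qquad
\epsilon_\star=\sqrt{L\min\Big\{\frac{\delta d}{\sqrt{m\ell}},\,H\Big\}} .
\]
Note that $d/\sqrt{m\ell}=\sqrt{dB/\ell}$ when $m=d/B$.

\begin{theorem}\label{thm:lower}
Let $L>0$, $0<\delta\le H$ and $N\ge(32H/\delta)^2$. Consider either of the following cases.
\begin{enumerate}[label=(\alph*)]
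\item We have $\delta\le H/(4D)$, and the algorithm is an $m$-local comparison algorithm making at most $Q$ queries.
\item We have $m=d$, and the algorithm is arbitrary but samples at most $Q$ trajectories. It may use any policies, inspect the trajectories, and reuse them in any number of queries.
\end{enumerate}
Then there is an instance satisfying Assumption~\ref{as} and \eqref{eq:delta} on which the output $\hat\theta$ satisfies
\[
\E\|\nabla V(\hat\theta)\|_{\gP_K}\ge\tfrac17\sqrt K\,\epsilon_\star
\qquad\text{and}\qquad
\E\|\nabla V(\hat\theta)\|_2\ge\tfrac17\epsilon_\star .
\]
This holds even if the link is revealed to the algorithm. In case (a), the link has slopes in $[\frac1{8H},\frac3{8H}]$.
\end{theorem}

By the \emph{minimax error} we mean the infimum over algorithms of the supremum over instances of $\E\|\nabla V(\hat\theta)\|_{\gP_K}$.

\begin{corollary}\label{cor:minimax}
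Let $m=d/B$ and let Assumption~\ref{as} hold.
\begin{enumerate}[label=(\roman*)]
\item In either case of Theorem~\ref{thm:lower}, suppose that $Q\ge(8DKN\lceil Hd/\delta\rceil)^2$. The minimax error over instances satisfying \eqref{eq:delta} is $\Theta(\sqrt K\epsilon_\star)$.
\item Over instances whose link has slopes in $[\frac1{8H},\frac3{8H}]$, the minimax error of $m$-local comparison algorithms with $Q\ge(16KdD^4)^2$ queries is
\[
\Theta\left(\sqrt{KLH\min\Big\{\frac{\sqrt{dB/\ell}}{D},\,1\Big\}}\right).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), the lower bound is Theorem~\ref{thm:lower}. For the upper bound, take $T=\lceil Hd/\delta\rceil$ and $b=\min\{m,\lfloor\frac16\log_2Q\rfloor\}$. Then $b\ge\max\{1,\ell/24\}$ and $8^b\le\sqrt Q$. By \eqref{eq:cost}, the numbers of queries and trajectories are both at most $8^b\cdot8DKNT\le Q$. The first term in Corollary~\ref{cor:tuned} is at most $\sqrt{2L\delta}$, so the error is $O(\sqrt{KL\delta}(dB/\ell)^{1/4})$. It is also at most $\sqrt{2KLH}$, because \eqref{eq:taylor} with $y=x+\nabla V(x)/L$ gives $\|\nabla V(x)\|_2^2\le2LH$ for all $x$.

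This upper bound uses only that $\delta$ is a resolution and that $Q$ meets the threshold in (i). In (ii), Proposition~\ref{prop:res} shows that $\delta=12H/D$ is a resolution for $N=2D^2$. Then $8DKN\lceil Hd/\delta\rceil\le16KdD^4$, so the upper bound applies. The lower bound is Theorem~\ref{thm:lower}(a) with $\delta=H/(4D)$.
\end{proof}

Two consequences are worth stating.
\begin{itemize}[leftmargin=*]
\item \emph{Partitioning has a price.} If $\ln(16Q)\le d/K$ and the cap at $H$ is inactive, the optimal floor for $B=K$ is $\Theta(K^{1/4})$ times that for $B=1$. The independence of $K$ observed in~\cite{WZY} is a feature of the bound \eqref{eq:old}, and it does not extend to the best partitioned algorithm.
\item \emph{Batches must grow with the dimension.} In the setting of (ii), let $\epsilon$ be at most a small constant times $\sqrt{LH}$. Error $\sqrt K\epsilon$ is attainable exactly when $D$ is at least of order $LH\sqrt{dB/\ell}/\epsilon^2$. With $B=b=1$, \Mir\ reaches this error using $2NDKT=O(d^{5/2}(LH/\epsilon^2)^4)$ trajectories. The bound \eqref{eq:old}, with the estimate $\epsilon_D^*=\tilde O(H/\sqrt D)$ used in~\cite{WZY}, requires $\tilde O(d^5(LH/\epsilon^2)^5)$.
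\end{itemize}

Corollary~\ref{cor:tuned} tunes $\mu$ using $\delta$, which depends on the unknown link. It also gives the optimal Euclidean floor only for $B=1$. The following \emph{greedy variant} addresses both points, at the cost of more queries and messages.

Fix a finite set $\gS\subset(0,\infty)$ of scales. In iteration $t$, for each block $\gJ_j$ and each $\rho\in\gS$, the agents of that block generate $m$ independent winners at $\theta_t$ with $\mu=\rho(mb)^{-1/4}$. Let $u_{j,\rho}$ be their average. Algorithm~\ref{alg:tour} with $p=1/T$ then selects $\theta_{t+1}$ from the candidates $\theta_t+\rho u_{j,\rho}/\sqrt b$. The output is again $\theta_R$.

\begin{theorem}\label{thm:greedy}
Let Assumption~\ref{as} hold and let $\delta$ be a resolution. The greedy variant satisfies
\[
\E\|\nabla V(\theta_R)\|_2=O\left(\min_{\rho\in\gS}\left\{\frac{\sqrt B\,H}{T\rho}+\Big(\frac{dB}b\Big)^{1/4}\Big(L\rho+\frac\delta\rho\Big)\right\}\right).
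\]
If $T\ge H/\delta$ and some $\rho\in\gS$ is within a factor $2$ of $\sqrt{\delta/L}$, this is $O(\sqrt{L\delta}\,(dB/b)^{1/4})$.
\end{theorem}
The proof is in Appendix~\ref{app:greedy}. A dyadic grid $\gS$ suffices, and a larger grid or a larger $T$ never worsens the bound. The variant is $\min\{2m,d\}$-local and makes $8^b\,\mathrm{poly}(d,T,N,|\gS|)$ queries. With $b=\Theta(\ell)$, it matches the Euclidean bound of Theorem~\ref{thm:lower}(a) for every $B$.

\subsection{Proof of Theorem \ref{thm:upper}}

We first analyze one winner and then bound the drift of $V$. Fix a parameter $\theta$ and a block $\gJ$. Let $g=(\nabla V(\theta))_\gJ$ and define the remainder
\[
F(v)=V(\theta+\mu v)-V(\theta)-\mu\ip gv,\qquad v\in\R^\gJ .
\]
We need two lemmas, which are proved in the appendix.

\begin{lemma}\label{lem:tour}
With probability at least $1-p$, the output of Algorithm~\ref{alg:tour} has value within $2\delta$ of the best candidate.
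\end{lemma}

\begin{lemma}\label{lem:code}
There is an absolute constant $c_0>0$ such that a codebook $\gC$ on $\gJ$ satisfies
\begin{gather}
c_0\sqrt b\,\|u\|_2\le\E\max_{v\in\gC}\ip uv\le2\sqrt b\,\|u\|_2\quad\text{for all }u\in\R^\gJ,\label{eq:width}\\
\E\Big[\max_{v\in\gC}F(v)-\min_{v\in\gC}F(v)\Big]\le4L\mu^2\sqrt{mb}.\label{eq:osc}
\end{gather}
\end{lemma}

\textbf{One winner.} Condition on $\gC$. Let $v^*$ maximize $\ip gv$ over $\gC$, and put $W=\ip g{v^*}$ and $Z=\max_\gC F-\min_\gC F$. Since $\gC=-\gC$, we have $W\ge0$, and the winner always satisfies $\ip g{\hat v}\ge-W$.

With conditional probability at least $1-e^{-2}$,
\[
\mu\ip g{\hat v}+F(\hat v)\ge\mu W+F(v^*)-2\delta .
\]
This follows from the definition of a resolution if $b=1$, and from Lemma~\ref{lem:tour} otherwise. On this event, $\ip g{\hat v}\ge W-(Z+2\delta)/\mu$. Hence
\[
\E[\ip g{\hat v}\mid\gC]\ge(1-2e^{-2})W-\frac{Z+2\delta}\mu .
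\]
Average over $\gC$, and use Lemma~\ref{lem:code} and $1-2e^{-2}\ge\frac12$, to get
\begin{equation}\label{eq:first}
\E\ip g{\hat v}\ge\frac{c_0}2\sqrt b\,\|g\|_2-4L\mu\sqrt{mb}-\frac{2\delta}\mu .
\end{equation}

For each unit vector $u\in\R^\gJ$, inequality \eqref{eq:width} gives $\E\ip u{\hat v}\le2\sqrt b$. Thus $\|\E\hat v\|_2\le2\sqrt b$. Since $\|\hat v\|_2^2=m$, the average $\bar v$ of $S$ independent winners satisfies
\begin{equation}\label{eq:second}
\E\|\bar v\|_2^2=\|\E\bar v\|_2^2+\E\|\bar v-\E\bar v\|_2^2\le4b+\frac mS .
\end{equation}

\textbf{The drift.} Let $\gF_t$ be the history before iteration $t$. Given $\gF_t$, the restriction of $\hat g_t$ to each block is an average of $K/B$ independent winners. Summing \eqref{eq:first} and \eqref{eq:second} over the blocks gives
\begin{align*}
\E[\ip{\nabla V(\theta_t)}{\hat g_t}\mid\gF_t]&\ge\frac{c_0}2\sqrt b\,\|\nabla V(\theta_t)\|_{\gP_B}-B\Big(4L\mu\sqrt{mb}+\frac{2\delta}\mu\Big),\\
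\E[\|\hat g_t\|_2^2\mid\gF_t]&\le B(4b+mB/K)=G^2 .
\end{align*}
By \eqref{eq:taylor},
\[
V(\theta_{t+1})-V(\theta_t)\ge\alpha\ip{\nabla V(\theta_t)}{\hat g_t}-\frac{L\alpha^2}2\|\hat g_t\|_2^2 .
\]
Take expectations, sum over $t$, and divide by $\alpha T$. Since $V(\theta_{T+1})-V(\theta_1)\le H$,
\[
\frac{c_0}2\sqrt b\;\E\|\nabla V(\theta_R)\|_{\gP_B}\le\frac H{\alpha T}+\frac{L\alpha G^2}2+B\Big(4L\mu\sqrt{mb}+\frac{2\delta}\mu\Big).
\]
With our $\alpha$, the first two terms sum to $G\sqrt{2LH/T}$. Multiplying by $\sqrt{K/(Bb)}$ and using $Bm=d$, we obtain
\[
\frac{c_0}2\sqrt{\frac KB}\,\E\|\nabla V(\theta_R)\|_{\gP_B}\le\sqrt{\frac{2LH(4K+d/b)}T}+4L\mu\sqrt{Kd}+\frac{2\delta}\mu\sqrt{\frac{KB}b}.
\]
Together with \eqref{eq:norms}, this is the theorem. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

The hard value function is a sum of cosines with random phases. At a fixed point the summands largely cancel, while the absolute partial derivatives add up. We embed this function in an MDP whose panel answers with a fair coin whenever the value gap is small.

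\textbf{The value function.} Set
\[
\eta=\frac\delta4,\qquad A=\min\Big\{\frac\eta{\sqrt{8m\ell}},\frac H{8d}\Big\},\qquad
f(x)=A\sum_{i=1}^d\cos\big(\sqrt{L/A}\,x_i+\phi_i\big),
\]
where the $\phi_i$ are independent and uniform on $[0,2\pi)$. Then $|f|\le H/8$. The Hessian is diagonal with entries in $[-L,L]$, so $f$ is $L$-smooth. Since $|\partial_if(x)|=\sqrt{AL}\,|\sin(\sqrt{L/A}\,x_i+\phi_i)|$, every fixed $x$ satisfies
\begin{equation}\label{eq:grad}
\|\nabla f(x)\|_1\le d\sqrt{AL},\qquad\E_\phi\|\nabla f(x)\|_1=\tfrac2\pi d\sqrt{AL}.
\end{equation}

Let $Y$ be a sum of at most $m$ independent centered variables with values in $[-2A,2A]$. We claim that
\begin{equation}\label{eq:hide}
\PP(|Y|>\eta)\le\frac1{8Q}.
\end{equation}
If $\ell=m$, then $|Y|\le2mA<\eta$ always. Otherwise $\ell=\ln(16Q)$, and Hoeffding's inequality bounds the probability by $2\exp(-\eta^2/(8mA^2))\le2e^{-\ell}=1/(8Q)$. The claim applies to $Y=f(x)-f(y)$ for fixed $x,y$ that differ in at most $m$ coordinates. When $m=d$, it also applies to $Y=2f(x)$.

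In both instances below, $P=1$, the action space is $\R^d$, and $\pi_\theta$ always plays the action $\theta$. The links do not depend on $\phi$.

\textbf{The instance for (a).} From a fixed initial state, action $a_1$ leads to $s_2=1$ with probability $\frac12-2f(a_1)/H\in[\frac14,\frac34]$, and to $s_2=0$ otherwise. Both of these states are absorbing. The return is
\[
r(\tau)=\frac H4+2f(a_1)+\frac H2s_2\in[0,H],
\]
so $V(\theta)=H/2+f(\theta)$. Let $\psi$ be the odd function with period $H/(2D)$ such that
\[
\psi(x)=\min\Big\{\frac x2,\ \eta,\ \frac12\Big(\frac H{4D}-x\Big)\Big\}\qquad\text{for }0\le x\le\frac H{4D}.
\]
It is $\frac12$-Lipschitz and $|\psi|\le\eta$. Since $4\eta\le H/(4D)$, we have $\psi(x)=x/2$ for $|x|\le2\eta$. Define the link by
\[
\varsigma_P(x)=\frac{x-\psi(x)}{4H}.
\]
It is odd and has slopes in $[\frac1{8H},\frac3{8H}]$, so $|\varsigma_P|\le\frac38$ on $[-H,H]$.

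To verify \eqref{eq:delta}, take any two policies with value gap $\Delta>2\eta$. Then
\[
\E\big[\varsigma_P(\bar r(\gD_1)-\bar r(\gD_0))\big]\ge\frac{\Delta-\eta}{4H}\ge\frac\Delta{8H}\ge\frac12\varsigma_P(\Delta/2),
\]
so $\epsilon_D^*\le2\eta\le\delta$. Also $\varsigma_P(\delta/2)\ge\delta/(16H)\ge2/\sqrt N$.

Now draw the batches from $\pi_\theta$ and $\pi_{\theta'}$, and let $\Delta=f(\theta)-f(\theta')$. The difference of average returns has mean $\Delta$, and it equals $2\Delta$ plus an integer multiple of $H/(2D)$. By periodicity,
\[
\E\big[\varsigma_P(\bar r(\gD_1)-\bar r(\gD_0))\big]=\frac{\Delta-\psi(2\Delta)}{4H}.
\]
This vanishes when $|\Delta|\le\eta$, so the answer is then exactly a fair coin.

\textbf{The instance for (b).} There is a single state, and $r(\tau)=H/2+f(a_1)$. Again $V(\theta)=H/2+f(\theta)$. The link is
\[
\varsigma_P(x)=\operatorname{sign}(x)\,\frac{\max\{|x|-\eta,0\}}{2H},
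\]
which is within $\eta/(2H)$ of $x/(2H)$. For two policies with gap $\Delta>2\eta$, its expectation is therefore at least $(\Delta-\eta)/(2H)\ge\Delta/(4H)\ge\varsigma_P(\Delta/2)$. Also $\varsigma_P(\delta/2)=\delta/(8H)\ge2/\sqrt N$. Hence \eqref{eq:delta} holds. If every sampled trajectory has $|f(a_1)|\le\eta/2$, then every query formed from these trajectories is answered by a fair coin.

\textbf{Coupling with an uninformative panel.} Generate the $i$-th answer by comparing an independent uniform variable $U_i\in[0,1]$ with its conditional probability. In case (a), the batches are fresh and unobserved, so this probability is the average computed above. Define the \emph{null run} to use the same $U_i$ and the same internal randomness, including that of the policies, with every such probability replaced by $\frac12$.

The null run is independent of $\phi$. In case (b) this includes its trajectories, since there is only one state. Let $\hat\theta_0$ be its output.

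In case (a), let $\mathcal E$ be the event that every pair queried in the null run has $|f(\theta)-f(\theta')|\le\eta$. In case (b), let $\mathcal E$ be the event that every trajectory of the null run has $|f(a_1)|\le\eta/2$. Conditioning on the null run and applying \eqref{eq:hide} at most $Q$ times gives $\PP(\mathcal E^c)\le\frac18$.

On $\mathcal E$, induction over the queries shows that the real run and the null run coincide, so $\hat\theta=\hat\theta_0$. By \eqref{eq:grad},
\[
\E\|\nabla f(\hat\theta)\|_1\ge\E\|\nabla f(\hat\theta_0)\|_1-\PP(\mathcal E^c)\,d\sqrt{AL}
\ge\Big(\frac2\pi-\frac18\Big)d\sqrt{AL}\ge\frac d2\sqrt{AL}.
\]
The expectation includes $\phi$, so the same lower bound holds for some fixed $\phi$. Finally, $dAL\ge\epsilon_\star^2/12$, which gives $\E\|\nabla V(\hat\theta)\|_1\ge\sqrt d\,\epsilon_\star/7$. Both claims follow from \eqref{eq:norms}. \qed

\section{Conclusion}

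We determined the error floor of federated RLHF with an unknown link, up to absolute constants. Mirrored comparisons reduce its dimension dependence from $d^{1/2}$ to $d^{1/4}$. Using $B$ blocks costs a factor $B^{1/4}$, and a larger budget helps only through the fourth root of its logarithm.

Our optimality claims concern the floor, not the number of iterations or trajectories needed to reach it. The lower bound for links of bounded slope covers comparison algorithms, while the lower bound against all algorithms uses a link that is flat near zero.

\begin{thebibliography}{99}\small
\bibitem{AFHN} M.~Ajtai, V.~Feldman, A.~Hassidim, and J.~Nelson. Sorting and selection with imprecise comparisons. \emph{ACM Trans. Algorithms}, 12(2), 2016.
\bibitem{BGL} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{BCCS} A.~S. Berahas, L.~Cao, K.~Choromanski, and K.~Scheinberg. A theoretical and empirical comparison of gradient approximations in derivative-free optimization. \emph{Found. Comput. Math.}, 22, 2022.
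\bibitem{Bey} H.-G. Beyer. Mutate large, but inherit small! In \emph{PPSN V}, 1998.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{Bro} D.~Brockhoff, A.~Auger, N.~Hansen, D.~V. Arnold, and T.~Hohm. Mirrored sampling and sequential selection for evolution strategies. In \emph{PPSN XI}, 2010.
\bibitem{CSX} Q.~Chen, K.~Scheinberg, and Z.~Xiong. First-order information from noisy comparison oracles. arXiv:2611.29941, 2026.
\bibitem{Chr} P.~Christiano et al. Deep reinforcement learning from human preferences. In \emph{NeurIPS}, 2017.
\bibitem{ElB} T.~El Bakkali, R.~Bouftini, Q.~Zhang, and O.~Saadi. Noisy pairwise-comparison random search for smooth nonconvex optimization. arXiv:2601.21166, 2026.
\bibitem{Gol} L.~Goldstein. Bounds on the constant in the mean central limit theorem. \emph{Ann. Probab.}, 38(4), 2010.
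\bibitem{Log} T.~Loginov, D.~Dvinskikh, N.~Tupitsa, O.~Osmanov, Y.~Dorn, and A.~Gasnikov. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517, 2026.
\bibitem{Ouy} L.~Ouyang et al. Training language models to follow instructions with human feedback. In \emph{NeurIPS}, 2022.
\bibitem{PXC} Z.~Pan, Y.~Xia, and C.~S. Chan. When do rankings beat signs? Gradient direction recovery under even nuisance. arXiv:2611.26055, 2026.
\bibitem{PV} D.~Pasechnyuk-Vilensky, I.~Pavlov, M.~Tak\'a\v{c}, and A.~Gasnikov. Information-theoretic upper bounds for deterministic noise in zeroth-order convex optimization. arXiv:2306.16371.
\bibitem{RL} A.~Risteski and Y.~Li. Algorithms and matching lower bounds for approximately-convex optimization. In \emph{NeurIPS}, 2016.
\bibitem{Sha} O.~Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. \emph{J. Mach. Learn. Res.}, 18, 2017.
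\bibitem{SV} Y.~Singer and J.~Vondr\'ak. Information-theoretic lower bounds for convex optimization with erroneous oracles. In \emph{NeurIPS}, 2015.
\bibitem{Spa} J.~C. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. \emph{IEEE Trans. Automat. Control}, 37(3), 1992.
\bibitem{WZY} D.~Wang, Q.~Zhang, and L.~Ying. Efficient federated RLHF via zeroth-order policy optimization. arXiv:2604.17747, 2026.
\bibitem{ZY} Q.~Zhang and L.~Ying. Sign-SZPO: Provable preference-based reinforcement learning with an unknown link function. arXiv:2506.03066, 2025.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of Proposition \ref{prop:res}}\label{app:res}

Take two policies with value gap $\Delta>\delta$. Let $X=\bar r(\gD_1)-\bar r(\gD_0)$, where $\gD_1$ comes from the better one. It suffices to show that $\E\varsigma_P(X)\ge1/\sqrt N$. Hoeffding's inequality then bounds by $e^{-2}$ the probability that the better policy wins at most half of the $N$ queries.

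Under \eqref{eq:delta}, we have $\Delta>\epsilon_D^*$ and $\Delta/2>\varsigma_P^{-1}(2/\sqrt N)$. Hence $\E\varsigma_P(X)\ge\frac12\varsigma_P(\Delta/2)\ge1/\sqrt N$, as in~\cite{WZY}.

For the second claim we use the mean central limit theorem~\cite{Gol}. If $Y_1,\dots,Y_D$ are independent and centered with total variance $s^2>0$, then the $1$-Wasserstein distance between $\sum_iY_i$ and $\mathcal N(0,s^2)$ is at most $s^{-2}\sum_i\E|Y_i|^3$.

The variable $D(X-\Delta)$ is such a sum with $|Y_i|\le2H$. So $X$ is within Wasserstein distance $2H/D$ of $\Delta+\xi$ for a centered Gaussian $\xi$. If $s=0$, take $\xi=0$. Extend $\varsigma_P$ to $\R$ with slope $\lambda$. The extension is odd, so $\E\varsigma_P(\xi)=0$, and
\[
\E\varsigma_P(X)\ge\E[\varsigma_P(\Delta+\xi)-\varsigma_P(\xi)]-\frac{2\kappa\lambda H}D
\ge\lambda\Delta-\frac{2\kappa\lambda H}D\ge\frac{\lambda\Delta}2\ge\frac1{\sqrt N}.
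\]
This proves the second claim. \qed

\section{Proof of Lemma \ref{lem:tour}}

By Hoeffding's inequality, a pair with value gap above $\delta$ is decided wrongly with probability at most
\[
\exp\big(-2J(\tfrac12-e^{-2})^2\big)\le e^{-J/4}\le p/n^2 .
\]
So with probability at least $1-p$, we have $V(x)\ge V(y)-\delta$ whenever $x$ beats $y$.

The rest is the argument of~\cite{AFHN}. Let $x$ have the most wins and let $y$ be another candidate. Either $x$ beats $y$, or $x$ beats some candidate that beats $y$. Otherwise $y$ would beat $x$ and everything that $x$ beats, and would have more wins than $x$. In both cases $V(x)\ge V(y)-2\delta$. \qed

\section{Proof of Lemma \ref{lem:code}}

By Assumption~\ref{as}, the gradient of $F$ on $\R^\gJ$ is $L\mu^2$-Lipschitz. It vanishes at $0$, so
\begin{equation}\label{eq:lip}
\|\nabla F(v)\|_2\le L\mu^2\sqrt m\qquad\text{whenever }\|v\|_2\le\sqrt m .
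\end{equation}

\textbf{The case $b=1$.} The maximum in \eqref{eq:width} is $|\ip uv|$. Khintchine's inequality, in the form of~\cite[Lemma~4]{WZY}, states that $\|u\|_2/\sqrt3\le\E|\ip uv|\le\|u\|_2$. This gives \eqref{eq:width}.

Let $v^{(i)}$ be $v$ with its $i$-th sign flipped. Smoothness of $F$ gives $|F(v^{(i)})-F(v)|\le2|\partial_iF(v)|+2L\mu^2$. By the Efron--Stein inequality~\cite{BLM}, the triangle inequality in $\R^\gJ$, and \eqref{eq:lip},
\[
\operatorname{Var}F(v)\le\frac14\,\E\sum_{i\in\gJ}\big(F(v^{(i)})-F(v)\big)^2
\le\E\big(\|\nabla F(v)\|_2+L\mu^2\sqrt m\big)^2\le4L^2\mu^4m .
\]
Since $v$ and $-v$ have the same law, $\E|F(v)-F(-v)|\le2\sqrt{\operatorname{Var}F(v)}\le4L\mu^2\sqrt m$. This is \eqref{eq:osc}.

\textbf{The case $b\ge2$.} Here $m\ge2$. Let $v$ be uniform on the sphere of radius $\sqrt m$ in $\R^\gJ$, and let $\Phi$ be $\Lambda$-Lipschitz on that sphere. The logarithmic Sobolev inequality on the sphere and Herbst's argument~\cite[Sections~5.4 and~5.7]{BGL} give, for all real $s$,
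\[
\E e^{s(\Phi(v)-\E\Phi(v))}\le\exp\Big(\frac{s^2\Lambda^2m}{2(m-1)}\Big)\le e^{s^2\Lambda^2}.
\]
Each of the $2^b$ codewords is uniform on the sphere. Bound the maximum of the exponentials by their sum and apply Jensen's inequality, to get
\[
\E\max_{w\in\gC}\Phi(w)-\E\Phi(v)\le\inf_{s>0}\Big(\frac{b\ln2}s+s\Lambda^2\Big)\le2\Lambda\sqrt b .
\]
Taking $\Phi=\ip u\cdot$ gives the upper bound in \eqref{eq:width}. By \eqref{eq:lip}, we may also take $\Phi=F$ and $\Phi=-F$ with $\Lambda=L\mu^2\sqrt m$. Adding these two bounds gives \eqref{eq:osc}.

For the lower bound in \eqref{eq:width}, let $\|u\|_2=1$ and $n=2^{b-1}\ge2$. Let $\chi_1,\dots,\chi_n$ be the norms of independent standard Gaussian vectors in $\R^m$, independent of $\gC$. The variables $\xi_i=\chi_i\ip u{v^i}/\sqrt m$ are independent standard Gaussians, and
\[
\E\max_i|\xi_i|\le\frac{\E\max_i\chi_i}{\sqrt m}\cdot\E\max_i|\ip u{v^i}| .
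\]
The left side is at least $c\sqrt{\ln n}\ge c'\sqrt b$ for absolute constants $c,c'>0$, by Sudakov's inequality. Gaussian concentration and $b\le m$ give $\E\max_i\chi_i\le\sqrt m+\sqrt{2\ln n}\le3\sqrt m$. Both facts are in~\cite{BLM}. Since $\max_i|\ip u{v^i}|=\max_{w\in\gC}\ip uw$, the lemma holds with $c_0=\min\{c'/3,1/\sqrt3\}$. \qed

\section{Proof of Theorem \ref{thm:greedy}}\label{app:greedy}

Fix $\rho\in\gS$ and put $\beta=(m/b)^{1/4}\ge1$. Given $\gF_t$, let $j$ maximize $\|(\nabla V(\theta_t))_{\gJ_j}\|_2$, and call the maximum $\Gamma_t$. Consider the candidate $y=\theta_t+\rho u_{j,\rho}/\sqrt b$. Apply \eqref{eq:taylor}, then \eqref{eq:first} with $\mu=\rho(mb)^{-1/4}$ and \eqref{eq:second} with $S=m$. This gives
\[
\E[V(y)-V(\theta_t)\mid\gF_t]\ge\frac{c_0}2\rho\,\Gamma_t-\beta(4L\rho^2+2\delta)-\frac{L\rho^2}{2b}(4b+1).
\]
Condition further on all the candidates. By Lemma~\ref{lem:tour}, we have $V(\theta_{t+1})\ge V(y)-2\delta$ except with probability $1/T$. We always have $V(\theta_{t+1})\ge V(y)-H$. Therefore
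\[
\E[V(\theta_{t+1})-V(\theta_t)\mid\gF_t]\ge\frac{c_0}2\rho\,\Gamma_t-\beta(7L\rho^2+4\delta)-\frac HT .
\]
Sum over $t$, and use $\|\nabla V(\theta_t)\|_2\le\sqrt B\,\Gamma_t$ and $\sqrt B\,\beta=(dB/b)^{1/4}$, to obtain
\[
\frac{c_0}2\,\E\|\nabla V(\theta_R)\|_2\le\frac{2\sqrt B\,H}{T\rho}+\Big(\frac{dB}b\Big)^{1/4}\Big(7L\rho+\frac{4\delta}\rho\Big).
\]
Since $\rho\in\gS$ was arbitrary, the first claim follows. For the second, use $H/T\le\delta$ and $\sqrt B\le(dB/b)^{1/4}$. \qed

\end{document}
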